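# Unrestricted Douglas–Rachford algorithms with three or more reflections can diverge weakly for two convex sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unrestricted Douglas–Rachford (DR) algorithm of Barshad, Gibali and Reich treats a convex feasibility problem with $m$ sets by averaging the identity with blocks of $r$ reflections, which are read from a control sequence. For intersecting sets, it converges weakly whenever the sequence of blocks is quasi-periodic. We show that for each $r\ge3$, quasi-periodicity of the control itself is not enough. Every infinite-dimensional real Hilbert space contains two intersecting, bounded, closed and convex sets for which a run of the algorithm fails to converge weakly, although each iteration reflects in both sets. For $r=2$ and intersecting sets, we prove weak convergence under every quasi-periodic control, and under every control if $m\le3$. This leads to a classification. In infinite dimensions and for $m,r\ge2$, the algorithm converges weakly for all consistent problems, controls and starting points exactly when $(m,r)$ is $(2,2)$ or $(3,2)$.

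## 1. Preliminaries

All Hilbert spaces below are real, $\mathcal H$ is one of them, and $\mathbb N=\{0,1,\dots\}$. We write $\rightharpoonup$ for weak convergence, $Id$ for the identity and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. If $C\subset\mathcal H$ is nonempty, closed and convex, then $P_C$ is the metric projection onto $C$ and $\mathcal R_C:=2P_C-Id$ is the reflection in $C$. A point $p\in C$ equals $P_Cx$ if and only if

$$\langle x-p,c-p\rangle\le0\quad\text{for all }c\in C.\tag{1}$$

**Definition 1.1.** An operator on $\mathcal H$ is *nonexpansive* if it is $1$-Lipschitz. It is *averaged* if it has the form $(1-\lambda)Id+\lambda U$, where $U$ is nonexpansive and $0<\lambda<1$.

**Theorem 1.2.**

(i) The operators $P_C$ and $\mathcal R_C$ are nonexpansive.

(ii) A finite composition of averaged operators is averaged. If the factors have a common fixed point, then the fixed points of the composition are exactly their common fixed points.

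(iii) The iterates of an averaged operator with a fixed point converge weakly to a fixed point.

*Proof.* See [4, Chapters 4 and 5] or [3, Section 1]. ∎

**Lemma 1.3 (Opial).** Let $C\ne\emptyset$. If $\|p_n-c\|$ converges for each $c\in C$ and all weak cluster points of $\{p_n\}$ lie in $C$, then $\{p_n\}$ converges weakly to a point of $C$.

*Proof.* See [4, Lemma 2.47]. ∎

**Definition 1.4.** A sequence is *$M$-quasi-periodic* if each of its values occurs among any $M$ consecutive terms. It is *quasi-periodic* if this holds for some $M$.

## 2. Introduction

The convex feasibility problem asks for a point common to closed and convex sets $C_1,\dots,C_m\subset\mathcal H$. It is *consistent* if such a point exists. The classical DR algorithm deals with two sets. Borwein and Tam [7] applied it cyclically to successive pairs of sets. Censor and Mansour [10] introduced DR operators with $r$ reflections, and Aragón Artacho, Censor and Gibali [2] used them in a cyclic scheme. Barshad, Gibali and Reich [3] then allowed the sets to be listed in an arbitrary order, as follows.

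**Definition 2.1.** Let $r\ge2$. A *block* is a word $B=c_1\dots c_r$ in the letters $1,\dots,m$. Its *DR operator* is the averaged operator

$$\mathcal T_B:=\tfrac12\left(Id+\mathcal R_{C_{c_r}}\cdots\mathcal R_{C_{c_1}}\right).$$

A *control* is a mapping $f$ of $\mathbb N$ onto $\{1,\dots,m\}$. Its $n$-th block $B_n$ consists of the letters $f((r-1)n),\dots,f((r-1)(n+1))$, so consecutive blocks overlap in one letter. The *unrestricted DR algorithm* is

$$x_0\in\mathcal H,\qquad x_{n+1}:=\mathcal T_{B_n}x_n.\tag{2}$$

**Lemma 2.2.** If the sets named in a block $B$ have a common interior point, then $\mathrm{Fix}(\mathcal T_B)$ is their intersection.

*Proof.* See [10, Corollary 23]. ∎

**Theorem 2.3.** If the problem is consistent and the sequence of blocks $\{B_n\}$ is quasi-periodic, then the sequence (2) converges weakly. If, moreover, $\bigcap_iC_i$ has an interior point, then the limit belongs to $\bigcap_iC_i$.

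*Proof.* See [3, Theorem 3.2]. ∎

We ask how much of the restriction on the control can be removed. Products of projections onto intersecting closed convex sets suggest two improvements. By results of Dye and Reich [11], such products converge weakly when $f$ itself is quasi-periodic, and for every $f$ when $m\le3$; see also [6].

We show that both improvements are valid for $r=2$. For every $r\ge3$ both fail, even if one assumes simultaneously that $f$ is quasi-periodic and that $m=2$.

The closest earlier counterexamples known to us concern norm convergence. They are due to Hundal [13] for alternating projections, and to Bùi, Luo and Wang [9] for the classical DR algorithm with two sets. For unrestricted products of linear projections they are due to Paszkiewicz, Kopecká and Müller; see [14]. In all of these examples the iterates converge weakly.

We borrow from Hundal the idea of driving an orbit by a slightly tilted constraint, and from [14] the use of widely separated time scales. The Gaussian curve of Lemma 4.3 also appears in the counterexamples of Bauschke and Tung [5]. Our convergence proof adapts arguments of Amemiya and Ando [1] and of Dye and Reich [11].

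Section 3 states the results. Section 4 contains the lemmata, and Section 5 deduces the theorems from them.

## 3. Main results

**Theorem 3.1.** Let $\mathcal H$ be infinite-dimensional and let $r\ge3$. There exist bounded, closed and convex sets $C_1,C_2\subset\mathcal H$ with $C_1\cap C_2\ne\emptyset$, a control $f$ and a point $x_0$ with the following properties.

(i) At most four different blocks occur, and each of them contains both letters. In particular, $f$ is $(2r-2)$-quasi-periodic.

(ii) For the iterates (2), none of the sequences $\{x_n\}$, $\{P_{C_1}x_n\}$ and $\{P_{C_2}x_n\}$ converges weakly.

With two reflections per block the situation is different. The next theorem extends [7, Theorem 3.1], which treats the cyclic control.

**Theorem 3.2.** Let $r=2$, let $C_1,\dots,C_m\subset\mathcal H$ be closed and convex with $C:=\bigcap_iC_i\ne\emptyset$, and let the control $f$ take each value infinitely often. Assume that $m\le3$ or that $f$ is quasi-periodic. Then there are $x_*\in\mathcal H$ and $p_*\in C$ such that the iterates (2) satisfy

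$$x_n\rightharpoonup x_*,\qquad P_{C_{f(n)}}x_n\rightharpoonup p_*,\qquad P_{C_1}x_*=\dots=P_{C_m}x_*=p_*.$$

**Theorem 3.3.** Let $\mathcal H$ be infinite-dimensional and let $m,r\ge2$.

(i) The sequence (2) converges weakly for all consistent problems, all controls and all starting points if and only if $r=2$ and $m\le3$.

(ii) It converges weakly for all consistent problems, all quasi-periodic controls and all starting points if and only if $r=2$.

**Remark 1.**

(a) Infinite dimension is necessary in Theorem 3.1. In a Euclidean space, unrestricted products of finitely many averaged operators with a common fixed point converge [12].

(b) The iterates (2) never increase their distance to a point of $\bigcap_iC_i$. If this set has an interior point, they therefore converge in norm for every control [4, Proposition 5.10]. Thus, for consistent problems, either quasi-periodic blocks or an interior point suffices for weak convergence. Theorem 3.1 shows that for $r\ge3$ one cannot dispense with both.

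## 4. Auxiliary results

The counterexample has three ingredients. Lemma 4.1 shows that the choice of blocks can either release a nonnegative coordinate or hold it at zero. Lemmata 4.3–4.5 use two such coordinates to build a weakly divergent polygonal path. Lemma 4.7 makes the algorithm follow a short piece of that path. The last lemma of the section concerns $r=2$.

A *loop* $W$ is a finite sequence of blocks which starts and ends with the letter $1$, and in which each block begins with the last letter of its predecessor. Hence loops can be concatenated in any order.

For a given family of sets, $Q_W$ denotes the operator which applies the DR operators of the blocks of $W$ in succession. The projections computed during the evaluation of $Q_Wx$ are the *feet* of $W$ at $x$. The projections onto the $c$-th set are the *$c$-feet*. In words, exponents denote repetition.

**Lemma 4.1.** Suppose that $m=2$ and $r\ge3$, or that $(m,r)=(4,2)$. There exist loops $W_0,W_1,W_2$, each having a block which ends with $2$, a Euclidean space $G$, a unit vector $\sigma\in G$, and two families $\{K^i_c\}_{c=1}^m$, $i=1,2$, of closed convex cones in $G$, such that the following holds for the $i$-th family.

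(i) $\mathrm{Fix}(Q_{W_0})=[0,\infty)\sigma$, $\ \mathrm{Fix}(Q_{W_i})=\{0\}$ and $\sigma\in\mathrm{Fix}(Q_{W_{3-i}})$.

(ii) The set $M_i$ of $i$-feet of $W_0$ at $\sigma$ contains the $i$-feet of $W_{3-i}$ at $\sigma$, and $\langle\sigma,p\rangle>0$ for all $p\in M_i$.

If $m=2$, the loops involve four blocks, each containing both letters.

*Proof.* The origin is fixed by all blocks, so a point is fixed by a loop exactly when it is fixed by each of its blocks. We check $i=1$; the case $i=2$ is symmetric.

*Case 1: $m=2$ and $r$ is odd.* Put

$$A=1\,2^{r-1},\qquad B=2\,1^{r-1},\qquad A'=1^{r-1}\,2,\qquad B'=2^{r-1}\,1,$$

and let $W_0=(A,B)$, $W_1=(A',B)$, $W_2=(A,B')$. Let $G=\mathbb C$, $\sigma=e^{\mathrm i\pi/6}$, $K^i_{3-i}=\mathbb R$ and

$$K^i_i=K:=\{\rho e^{\mathrm i\varphi}:\rho\ge0,\ \pi/12\le\varphi\le\pi/4\}.$$

In the first family the letter $2$ acts by conjugation. Hence $\mathcal T_A=\mathcal T_{B'}=P_K$.

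If $g\in K\setminus\{0\}$ has argument $\varphi$, then $\bar g$, $\mathcal R_K\bar g$ and $\mathcal R_K^2\bar g$ have the same modulus as $g$, and their arguments are $-\varphi$, $\pi/6+\varphi$ and $\pi/3-\varphi$. The last point lies in $K$. Thus $B$ fixes $g$ exactly when $\varphi=\pi/6$. The $1$-feet of $W_0$ at $\sigma$ are nonzero points of $K$ and include $\sigma$, which is the only $1$-foot of $W_2$ at $\sigma$.

Finally, if $A'$ and $B$ fix $g\in G$, then $\mathcal R_K^{r-1}g=\bar g$ and $\mathcal R_K^{r-1}\bar g=g$. So $\mathcal R_K^{2r-2}g=g$, and $g\in K$ by Lemma 2.2. Then $\bar g=g$, which forces $g=0$.

*Case 2: $m=2$ and $r\ge4$ is even.* Put

$$A=1\,1\,2^{r-2},\qquad B=2\,2\,1^{r-2},\qquad A'=2\,1^{r-2}\,2,\qquad B'=1\,2^{r-2}\,1,$$

and let $W_0=(A,B)$, $W_1=(A,A',B)$, $W_2=(A,B,B')$. Let $G=\mathbb R$, $\sigma=1$, $K^i_i=[0,\infty)$ and $K^i_{3-i}=\{0\}$. In the first family, the composite reflections of $A$, $B$ and $B'$ are $g\mapsto|g|$, while that of $A'$ is $g\mapsto-|g|$. All the feet in (ii) equal $1$.

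*Case 3: $(m,r)=(4,2)$.* Let $W_0=(12,21)$, $W_1=(12,23,31)$ and $W_2=(12,24,41)$. Let $G=\mathbb R$, $\sigma=1$, $K^i_i=[0,\infty)$ and $K^i_{i+2}=\{0\}$, and let the other cones be $\mathbb R$. In the first family, the blocks $12$, $21$ and $41$ fix exactly $[0,\infty)$, the block $24$ fixes every point, and the block $23$ fixes only $0$. Again, all the feet in (ii) equal $1$. ∎

Given a Hilbert space $Y$, let $Z:=Y\oplus\mathbb R^2$. We regard $Y$ as a subspace of $Z$, denote the standard basis of $\mathbb R^2$ by $e_1,e_2$, and put

$$a_i(z):=\langle z,e_i\rangle,\qquad Z_+:=\{z\in Z:a_1(z)\ge0,\ a_2(z)\ge0\}.$$

**Definition 4.2.** A *move of type $i\in\{1,2\}$* is a triple $(z,z',d)$ such that $z,z'\in Z_+$, $a_{3-i}(z)=a_{3-i}(z')$ and

$$d=z'-z+Le_i,$$

where $L\ge0$, and $L=0$ unless $a_i(z)=a_i(z')=0$. We call $d$ the *normal* of the move. The move is a *wall move* if $a_i(z)=a_i(z')=0$, and *free* otherwise.

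In the next two lemmata, congruences are modulo $6$. We put $s(k)=1$ for $k\equiv1,2$, $\ s(k)=-1$ for $k\equiv4,5$, and $s(k)=0$ for $k\equiv0,3$.

**Lemma 4.3.** There exist a separable Hilbert space $Y$, a weakly null sequence $\{y_k\}_{k=0}^\infty\subset Y$ with $y_0=0$ and $\|y_k\|<3/4$, multiples of six $0=k_1<k_2<\cdots$, and vectors $h_1,h_2,\ldots\in Y$ such that:

(i) $\langle y_k-y_{k-1},y_j\rangle>0$ for all $j,k\ge1$, except possibly when $k\equiv2,5$, $j<k$ and $s(j)\ne s(k)$ all hold.

(ii) Each $h_n$ is orthogonal to all the vectors $y_{k_l}$. Moreover, $s(j)\langle h_n,y_j\rangle\ge1$ if $j\le k_n$ and $s(j)\ne0$, and $|\langle h_n,y_j\rangle|\le1/n$ if $j>k_n$.

*Proof.* Put $t_n=\sum_{1\le j<n}1/j$. Normalized translates of the function $e^{-2t^2}$ give a weakly null sequence of unit vectors $\gamma_n\in Y_0:=L^2(\mathbb R)$ with $\langle\gamma_n,\gamma_l\rangle=e^{-(t_n-t_l)^2}$. For $n\ge1$, set

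$$v_n=\tfrac12\exp\Big(-3\sum_{j\ge n}j^{-2}\Big)\gamma_n,\qquad\alpha_n=e^{1/n^2}-1,\qquad D_n=v_{n+1}-(1+\alpha_n)v_n.$$

Then $\|v_n\|<1/2$ and $\|D_n\|<1$. For $l\ge n$ we have $\langle v_{n+1},v_l\rangle\ge e^{2/n^2}\langle v_n,v_l\rangle$, and therefore

$$\langle v_n,v_l\rangle>0\quad\text{and}\quad\langle D_n,v_l\rangle>0\qquad(l\ge n).\tag{3}$$

Let $Y=Y_0\oplus\ell^2$, and let $\iota_1,\iota_2,\dots$ be the standard basis of $\ell^2$. We begin with $h_1=0$ and, provisionally, with $y_0=v_1$.

At the start of stage $n$ we have $y_{k_n}=v_n$ and $h_n\in\operatorname{span}\{\iota_l:l<n\}$. Given a positive integer $N$ and $\eta>0$, put $k_{n+1}=k_n+6N$ and $\bar y_{k_n}=v_n$. For the new indices $k_n<k\le k_{n+1}$, define

$$\bar y_k-\bar y_{k-1}=\begin{cases}(D_n+s(k)h_n)/(2N)&\text{if }k\equiv2,5,\\ \alpha_nv_n/(4N)&\text{otherwise,}\end{cases}\qquad y_k=\bar y_k+s(k)\eta\,\iota_n.$$

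Six consecutive increments of $\bar y_k$ add up to $(v_{n+1}-v_n)/N$. Thus $y_{k_{n+1}}=v_{n+1}$, and the points $\bar y_k$ lie within $O(1/N)$ of the segment $\Sigma=[v_n,v_{n+1}]$.

By (3), the finitely many vectors $v_1$, $v_n$, $D_n\pm h_n$ and $y_k-y_{k-1}$ ($1\le k\le k_n$) have positive inner products with all points of $\Sigma$. The vectors $h_1,\dots,h_n$ are orthogonal to $\Sigma$. Choosing first $N$ large and then $\eta$ small, we obtain, for every new index $j$,

$$\operatorname{dist}(y_j,\Sigma)<\frac1{4n},\qquad|\langle h_l,y_j\rangle|<\frac1n\quad(l\le n),$$

$$\langle v_1,y_j\rangle>0,\qquad\langle y_k-y_{k-1},y_j\rangle>0\quad(1\le k\le k_{n+1}).$$

Now let $k$ be new and let $1\le j\le k_n$, so that $y_j\perp\iota_n$. The $Y_0$-component of $y_j$ is the sum of $v_l$ and a nonnegative combination of $v_l$ and $D_l$, for some $l<n$. Hence $\langle v_n,y_j\rangle>0$ by (3), which gives (i) when $k\not\equiv2,5$. If $k\equiv2,5$ and $s(j)=s(k)$, then $\langle D_n+s(k)h_n,y_j\rangle>-1+1=0$, as required.

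We finish the stage by setting $h_{n+1}=h_n+\Lambda\iota_n$, with $\Lambda$ so large that $s(j)\langle h_{n+1},y_j\rangle\ge1$ for all new $j$ with $s(j)\ne0$. The inner products with the older points are the same as for $h_n$.

After all stages are complete, replace $y_0$ by $0$. This adds $v_1$ to the first increment and so preserves (i). The sequence $\{y_k\}$ is weakly null because $\{v_n\}$ is. ∎

We keep the notation $v_n=y_{k_n}$ for $n\ge2$.

**Lemma 4.4.** There are points $w_k\in Z_+$ with $Y$-components $y_k$, with $w_0=0$ and $\|w_k\|<1$, such that the following holds for every $n\ge2$.

(i) Consecutive points of the list $w_0,\dots,w_{k_n-1},v_n$ are joined by moves whose normals $d$ satisfy $\langle d,v_n\rangle\ge0$ and $\langle d,w_j\rangle\ge0$ for all $j\in\mathbb N$.

(ii) For each $\varepsilon>0$ there are $h\in Y$ with $h\perp v_n$, and $L\ge0$, such that for all $j\in\mathbb N$ and $\lambda\in[0,1]$,

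$$\langle-\lambda v_n+h+Le_1,w_j\rangle\ge-\varepsilon,\qquad\langle-\lambda v_n-h+Le_2,w_j\rangle\ge-\varepsilon.$$

*Proof.* Let $\beta_l>0$ be the minimum of $1/4$ and of the non-exceptional inner products in Lemma 4.3(i) with $j,k\le l+1$. For $k\ge1$, choose $a_1(w_k),a_2(w_k)\in[0,\beta_k]$ so that

$$a_1(w_k)=0\iff s(k)=1,\qquad a_2(w_k)=0\iff s(k)=-1.$$

Choose each coordinate to be constant on every maximal interval of indices on which it is positive. This is possible because these intervals are finite. Clearly $\|w_k\|<1$.

(i) Let $w'$ be the successor of $w_{k-1}$ in the list. If $k\not\equiv2,5$, then exactly one of $a_1,a_2$ changes between $w_{k-1}$ and $w'$. Take $d=w'-w_{k-1}$. For $j\ge1$,

$$\langle d,w_j\rangle\ge\langle y_k-y_{k-1},y_j\rangle-2\beta_{k-1}\beta_j>0.$$

If $k\equiv2$, then $a_2$ does not change and $a_1$ vanishes at both points. Take $d=y_k-y_{k-1}+Le_1$. There are finitely many exceptional indices $j$ in Lemma 4.3(i), and each has $a_1(w_j)>0$. So a large $L$ works. The case $k\equiv5$ is the same, with $e_2$ in place of $e_1$. In all cases $\langle d,v_n\rangle=\langle y_k-y_{k-1},y_{k_n}\rangle>0$.

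(ii) Choose $\nu\ge2/\varepsilon$ such that $|\langle v_n,y_j\rangle|\le\varepsilon/2$ for $j>k_\nu$, and let $h=h_\nu$. By Lemma 4.3(ii), the first inequality holds for every $L\geq0$ if $j>k_\nu$, if $s(j)=1$, or if $j=0$. The finitely many remaining indices have $a_1(w_j)>0$, so a large $L$ takes care of them. The second inequality is symmetric. ∎

We now traverse longer and longer initial parts of this path, returning weakly to the origin between consecutive passes.

**Lemma 4.5.** There exist a separable Hilbert space $Y$, a bounded sequence $\{z_k\}_{k=0}^\infty\subset Z_+$ and moves $(z_{k-1},z_k,d_k)$ such that:

(i) the $Y$-component of each $d_k$ is nonzero;

(ii) $\langle d_k,z_j-z_k\rangle\ge0$ whenever $j\ge k$;

(iii) $\{z_k\}$ has a weak cluster point $z_*\in Y$, and $\{\langle u,z_k\rangle\}$ diverges for some unit vector $u\in Y$.

*Proof.* Enlarge the space $Y$ of Lemma 4.3 by orthogonal copies $E_1,E_2,\dots$ of $L^2(0,1)$. Let $\chi_N(t)\in E_N$ be the indicator function of $(t,1)$. We first construct moves which satisfy

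$$\langle d_k,z_j-z_k\rangle\ge-\varepsilon_k\quad(j>k),\qquad\varepsilon_k>0,\qquad\sum_k\varepsilon_k<\infty.\tag{4}$$

They are produced in rounds. Round $N$ consists of an ascent and a descent, and leads from $\chi_N(0)$ to $\chi_{N+1}(0)$. Since $v_n\rightharpoonup0$, we can choose $n\ge2$ such that

$$|\langle d_k,v_n\rangle|\le2^{-k}\quad\text{for all moves of earlier rounds.}\tag{5}$$

*Ascent.* Denote the list in Lemma 4.4(i) by $\omega_0,\dots,\omega_{k_n}$. If $d=\omega_l-\omega_{l-1}+Le_i$ is the normal of its $l$-th move, then

$$\langle\omega_l-\omega_{l-1},\omega_{l-1}\rangle=\langle d,\omega_{l-1}\rangle\ge0.$$

So the norm strictly increases along $[\omega_{l-1},\omega_l]$. Let $\mathbf 1_l\in E_N$ be the indicator function of $(\|\omega_{l-1}\|^2,\|\omega_l\|^2)$. Lift the segment to the unit sphere by the mapping

$$\omega\mapsto\omega+\chi_N(\|\omega_l\|^2)+\left(\frac{\|\omega_l\|^2-\|\omega\|^2}{\|\omega_l\|^2-\|\omega_{l-1}\|^2}\right)^{1/2}\mathbf 1_l.$$

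The coefficient of $\mathbf 1_l$ decreases continuously from $1$ to $0$. The lifted arcs thus form a rectifiable path from $\chi_N(0)$ to $b:=v_n+\chi_N(\|v_n\|^2)$.

Partition the arcs so finely that the squared lengths of all the chords add up to at most $2^{-N}$. A chord from $z$ to $z'$ which covers a fraction $\tau$ of the $l$-th segment becomes a move of type $i$ with normal $z'-z+\tau Le_i$. This normal is the sum of $\tau d$ and a nonpositive multiple of $\mathbf 1_l$.

*Descent.* Take $h$ and $L$ from Lemma 4.4(ii) with $\varepsilon=2^{-N}$. Choose a positive integer $q$ such that

$$\frac{1+2\|h\|^2}{q}\le2^{-N},\qquad\frac{|\langle d_k,h\rangle|}{q}\le2^{-k}\quad\text{for all moves defined so far.}\tag{6}$$

The descent visits the points

$$\cos\frac{\pi l}{4q}\;b+\sin\frac{\pi l}{4q}\;\chi_{N+1}(0)+\frac{1-(-1)^l}{2q}\,h,\qquad l=0,\dots,2q.$$

Here $b$, $\chi_{N+1}(0)$ and $h$ are mutually orthogonal, and $a_1=a_2=0$ throughout. Join these points by wall moves of types $1$ and $2$ alternately, adding $Le_i/q$ to the increments. The normals then have the forms

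$$\frac{-\lambda b+\lambda'\chi_{N+1}(0)+h+Le_1}{q}\quad\text{and}\quad\frac{-\lambda b+\lambda'\chi_{N+1}(0)-h+Le_2}{q},$$

with $\lambda,\lambda'\in[0,1]$.

*Verification of (4).* Let the $k$-th move belong to round $N$, and let $j>k$. Suppose first that $z_j$ belongs to a later round, with parameters $n',h',q'$. Then $z_j$ is the sum of

- a convex combination of $v_{n'}$ and the points $w_l$;
- either $0$ or $h'/q'$;
- nonnegative functions from spaces $E_{N'}$ with $N'>N$.

By Lemma 4.4, (5) and (6), we get $\langle d_k,z_j\rangle\ge-2^{1-k}$ for an ascent move, and $\langle d_k,z_j\rangle\ge-2^{1-k}-2^{-N}/q$ for a descent move.

Suppose next that $z_j$ belongs to round $N$, and that the move lies on the $l$-th arc of the ascent. If $z_j$ lies on the same arc, then $\langle d_k,z_j-z_k\rangle\ge0$, because both the position on the segment and the coefficient of $\mathbf 1_l$ are monotone. Otherwise $z_j\perp\mathbf 1_l$, and Lemma 4.4(i) and (6) give $\langle d_k,z_j\rangle\ge-2^{-k}$. Since the ascent lies on the unit sphere, $\langle d_k,z_k\rangle=\frac12\|z_k-z_{k-1}\|^2$. For an ascent move we may therefore take

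$$\varepsilon_k=2^{1-k}+\tfrac12\|z_k-z_{k-1}\|^2.$$

For a descent move, note that a chord of a quarter circle has a nonnegative inner product with every later point of that quarter circle. Hence $\langle d_k,z_j\rangle\ge-\|h\|^2/q^2$ within the round. Also $\langle d_k,z_k\rangle\le(1+\|h\|^2)/q^2$. So we may take

$$\varepsilon_k=2^{1-k}+2^{-N}/q+(1+2\|h\|^2)/q^2.$$

The descent has $2q$ moves, so (4) follows from (6) and the choice of the partitions.

*Removal of the errors.* Adjoin to $Y$ a further orthonormal sequence $\{\iota'_k\}_{k\ge1}$. Put $\xi_0=0$ and

$$\xi_k=2\sum_{1\le j<k}\sqrt{\varepsilon_j}\,\iota'_j+\sqrt{\varepsilon_k}\,\iota'_k.$$

Then $\xi_k$ converges in norm to some $\xi$, and $\langle\xi_k-\xi_{k-1},\xi_j-\xi_k\rangle=\varepsilon_k$ for $j>k$. Replace $z_k$ by $z_k+\xi_k$ and $d_k$ by $d_k+\xi_k-\xi_{k-1}$. This yields (i) and (ii).

Before this replacement, round $N$ visited $\chi_N(0)$ and $w_1+\chi_N(\|w_1\|^2)$. Hence both $\xi$ and $\xi+w_1$ are weak cluster points of the new sequence. Since $y_1\ne0$, (iii) holds with $z_*=\xi$ and $u=y_1/\|y_1\|$. ∎

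We turn to the sets. Fix the data of Lemma 4.1 and the space $Y$ of Lemma 4.5. Let $\mathcal H_0:=Y\oplus G\oplus G\oplus\mathbb R^2$, with points $x=(y,g_1,g_2,t_1,t_2)$. The *base family* consists of the sets

$$C_c^0:=Y\times K_c^1\times K_c^2\times I_c^1\times I_c^2,\qquad I_c^i:=\begin{cases}[0,\infty)&\text{if }c=i,\\(-\infty,0]&\text{if }c\ne i.\end{cases}$$

Define a linear isometry $J:Z\to\mathcal H_0$ by $J(y,a_1,a_2)=(y,a_1\sigma,a_2\sigma,0,0)$.

Let $\mu=(z,z',d)$ be a move of type $i$, and let $d_Y$ be the $Y$-component of $d$. By Lemma 4.1(ii), there is $\kappa\in\mathbb R$ with $\min_{p\in M_i}\kappa\langle\sigma,p\rangle=a_i(d)$. Define affine functions on $Z$ and on $\mathcal H_0$ by

$$\ell_\mu(\zeta):=\langle d,\zeta-z'\rangle,\qquad\psi_\mu(x):=\langle d_Y,y\rangle+\kappa\langle\sigma,g_i\rangle-\langle d,z'\rangle.$$

For $\theta>0$, making the *cut* $(\mu,\theta)$ means intersecting the $i$-th set with the half-space $\{x:t_i+\theta\psi_\mu(x)\ge0\}$. The cut is *$\eta$-small* if $\theta|\psi_\mu(x)|\le\eta(1+\|x\|)$ for all $x$. For given $\mu$ and $\eta>0$, this holds for all sufficiently small $\theta$.

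**Lemma 4.6.** Fix a family obtained from the base family by finitely many cuts. Make any number, possibly infinite, of further $\eta$-small cuts. As $\eta\to0$, the resulting projections tend to the original ones, uniformly on bounded sets and uniformly in the further cuts.

*Proof.* Let $C$ be the $i$-th set before the further cuts, and $\tilde C$ the same set after them. Let $p=P_Cx$ and $\rho=\eta(1+\|p\|)$. Increasing the coordinate $t_i$ of $p$ by $\rho$ gives a point of $\tilde C$. Since $\tilde C\subset C$, (1) yields

$$\|P_{\tilde C}x-p\|^2\le\|x-P_{\tilde C}x\|^2-\|x-p\|^2\le\rho\,(2\|x-p\|+\rho).\qquad∎$$

By nonexpansivity, the same conclusion holds for any fixed finite product of DR operators, and for its feet.

Now suppose that $d_Y\ne0$, and that $a_i(z')>0$ if $\mu$ is free. Put $\delta=\|z'-z\|$, and associate the following objects with $\mu$.

| | loop $W(\mu)$ | set $F(\mu)$ | number $\mathrm{err}(\mu)$ |
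|---|---|---|---|
| wall move | $W_i$ | $z'+\mathbb Rd_Y$ | $0$ |
| free move | $W_0$ | $(z'+\mathbb Rd_Y+\mathbb Re_i)\cap Z_+$ | $\delta^2/(2a_i(z'))$ |

Let $\Omega(\mu):=\{\zeta\in F(\mu):\|\zeta-z'\|\le\delta\}$. This is a compact set containing $z$. Note that $\ell_\mu(\zeta)=\langle z'-z,\zeta-z'\rangle$ on $F(\mu)$.

**Lemma 4.7.** Let $\mu$ be as above and let $\varepsilon>0$. Suppose that finitely many cuts $(\mu_j,\theta_j)$ have been made, and that each $\ell_{\mu_j}$ is positive on $\Omega(\mu)$. Then for every sufficiently small $\theta>0$ there is $N\ge1$ such that, after the additional cut $(\mu,\theta)$,

$$\|Q_{W(\mu)}^NJz-Jz'\|\le\mathrm{err}(\mu)+\varepsilon.$$

*Proof.* We omit $\mu$ from the symbols $W$, $F$ and $\Omega$, and we disregard the earlier cuts until Step 4. Let $Q_0$ be the operator $Q_W$ of the base family, and let $Q_\theta$ be this operator after the single cut $(\mu,\theta)$.

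The cut involves only $\langle d_Y,y\rangle$, $g_i$ and $t_i$. By the product structure of the sets and Lemma 4.1(i), both operators preserve the finite-dimensional affine space

$$X:=\{x:\ y\in y'+\mathbb Rd_Y,\ \ g_{3-i}=a_{3-i}(z')\sigma,\ \ t_{3-i}=0\},$$

where $y'$ is the $Y$-component of $z'$.

*Step 1: the base family.* On the coordinate $t_i$, the composite reflection of a block acts as $|t_i|$ if the block ends with $i$, and as $-|t_i|$ otherwise. Both kinds of block occur in $W$. Together with Lemma 4.1(i), this gives $\mathrm{Fix}(Q_0)\cap X=JF$.

Let $\zeta\in F$ and $i'\in\{1,2\}$. Each $i'$-foot of $W$ at $J\zeta$ has the same $Y$-component as $\zeta$, and it has $t_{i'}=0$ and $g_{i'}\in a_{i'}(\zeta)M_{i'}$. When $i'=i$, all elements of this last set occur. Consequently, for every move $\mu'$ of type $i'$,

$$\min\{\psi_{\mu'}(p):p\text{ is an }i'\text{-foot of }W\text{ at }J\zeta\}\ge\ell_{\mu'}(\zeta),\tag{7}$$

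with equality if $\mu'=\mu$.

*Step 2: the fixed points after the cut.* We claim that

$$\mathrm{Fix}(Q_\theta)\cap X=JF^+,\qquad F^+:=\{\zeta\in F:\ell_\mu(\zeta)\ge0\}.\tag{8}$$

If $\zeta\in F^+$, then by (7) the feet at $J\zeta$ survive the cut. So each block of $W$ still fixes $J\zeta$.

Conversely, let $x\in\mathrm{Fix}(Q_\theta)\cap X$. By Theorem 1.2(ii), each block fixes $x$. Hence the residuals $v-Pv$ of the $r$ projections computed in a block add up to zero. Every set of the cut family is mapped into itself by translation by $d_Y$, so by (1) each residual has a nonpositive inner product with $d_Y$. All the residuals are therefore orthogonal to $d_Y$.

Adding $\mathbb Rd_Y$ to a set of the cut family gives the corresponding base set. It now follows from (1) that these projections are also the projections onto the base sets. Thus $x=J\zeta$ for some $\zeta\in F$. Its feet satisfy the cut, so $\ell_\mu(\zeta)\ge0$ by the equality in (7). This proves (8).

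*Step 3: the orbit.* Let $x_n^\theta=Q_\theta^nJz$. Since $Jz'$ is fixed, this orbit stays in the compact ball of $X$ with center $Jz'$ and radius $\delta$. Its steps have length at most $\|Q_\theta Jz-Jz\|$. By Lemma 4.6, this bound tends to zero with $\theta$, and so does $\sup_n\|Q_0x_n^\theta-x_n^\theta\|$. Compactness and Step 1 give

$$\sup_n\operatorname{dist}(x_n^\theta,J\Omega)\to0\qquad(\theta\to0).\tag{9}$$

The quantity $\langle J(z'-z),x_n^\theta-Jz'\rangle$ equals $-\delta^2$ for $n=0$. By Theorem 1.2(iii) and (8), it has a nonnegative limit as $n\to\infty$. For $\theta<\delta^2$, let $N(\theta)\ge1$ be the first index at which it is at least $-\theta$. Since the step lengths tend to zero, its value at $N(\theta)$ tends to zero with $\theta$.

Hence every cluster point of $x^\theta_{N(\theta)}$, as $\theta\to0$, has the form $J\zeta$, where $\zeta\in\Omega$ and $\zeta-z'\perp z'-z$. For a wall move this forces $\zeta=z'$.

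For a free move, suppose that $\zeta=z'+\tau e$, where $\tau>0$ and $\|e\|=1$, and put $a=a_i(z')$. The point $z'-ae$ belongs to $F^+$, so the orbits never increase their distance to $J(z'-ae)$. Thus $(\tau+a)^2\le\delta^2+a^2$, which gives $\tau\le\mathrm{err}(\mu)$. The desired estimate follows for all small $\theta$.

*Step 4: the earlier cuts.* Let $\mu_j$ have type $i'$. By (7), the function $\psi_{\mu_j}$ has a positive lower bound on the $i'$-feet of the base family at the points of $J\Omega$. By (9) and Lemma 4.6, for small $\theta$ it is positive at all the $i'$-feet along the orbit $\{x_n^\theta\}$. These feet have $t_{i'}\ge0$, so they satisfy the cut $(\mu_j,\theta_j)$. The earlier cuts therefore leave the orbit unchanged. ∎

Our last lemma explains why $r=2$ is special: inequality (10) holds for every point of the set currently in use, whether or not that point is feasible. The monotonicity of $\|u_n\|$ goes back to the analysis of the cyclic method in [8].

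**Lemma 4.8.** Let $r=2$ and $C:=\bigcap_iC_i\ne\emptyset$, and let $f$ be any control. Put $p_n=P_{C_{f(n)}}x_n$ and $u_n=x_n-p_n$.

(i) The sequence $\{\|u_n\|\}$ is nonincreasing, and for all $c\in C_{f(n+1)}$,

$$\|p_{n+1}-c\|^2+\|u_{n+1}\|^2+\|x_{n+1}-x_n\|^2\le\|p_n-c\|^2+\|u_n\|^2.\tag{10}$$

(ii) We have $p_{n+1}-p_n\to0$, and $\|p_n-c\|$ converges for every $c\in C$.

(iii) The sequence $\{u_n\}$ converges weakly. Its limit is orthogonal to $C_i-C_i$ for each value $i$ which $f$ takes infinitely often.

*Proof.* Let $q_n=P_{C_{f(n+1)}}(p_n-u_n)$. Then $x_{n+1}=q_n+u_n$, so that $q_n-p_{n+1}=u_{n+1}-u_n$. Put

$$v_n:=q_n-(p_n-u_n)=u_{n+1}+p_{n+1}-p_n.$$

By (1),

$$\langle u_{n+1},c-p_{n+1}\rangle\le0\le\langle v_n,c-q_n\rangle\qquad(c\in C_{f(n+1)}).\tag{11}$$

Taking $c=q_n$ on the left, we get $\|u_{n+1}\|^2+\|u_{n+1}-u_n\|^2\le\|u_n\|^2$. Subtracting the right-hand term of (11) from the left-hand term, we get

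$$\langle p_{n+1}-p_n,p_{n+1}-c\rangle+\langle u_{n+1},u_{n+1}-u_n\rangle+\langle p_{n+1}-p_n,u_{n+1}-u_n\rangle\le0,$$

which is (10) after multiplication by two. These inequalities show that $u_{n+1}-u_n\to0$ and $x_{n+1}-x_n\to0$. Assertions (i) and (ii) follow.

Fix $c\in C_i$. Along the indices with $f(n+1)=i$, the two outer terms of (11) differ by $o(1)$, so both tend to zero. Comparing two choices of $c$, we see that

$$\text{every weak cluster point of }\{u_n\}_{f(n)=i}\text{ is orthogonal to }C_i-C_i.\tag{12}$$

We prove the following claim by induction on the size of $I\subset\{1,\dots,m\}$: if $l_k\ge n_k\to\infty$ and $f(n)\in I$ for $n_k<n\le l_k$, then $u_{l_k}-u_{n_k}\rightharpoonup0$.

The case $I=\emptyset$ is trivial. By passing to subsequences and using the induction hypothesis, we may assume that $u_{n_k}\rightharpoonup u$, that $u_{l_k}\rightharpoonup u'$, and that every $i\in I$ occurs in each interval $(n_k,l_k]$. Let $j_k$ and $j_k'$ be the first and last occurrences of $i$ in this interval. The induction hypothesis and $u_{n+1}-u_n\to0$ give $u_{j_k}\rightharpoonup u$ and $u_{j'_k}\rightharpoonup u'$. By (12), $u'-u$ is orthogonal to $C_i-C_i$ for all $i\in I$.

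On the other hand, $u'-u$ lies in the closed span of these sets, because $u_{n+1}-u_n=q_n-p_{n+1}$. So $u'=u$, and the claim is proved. Taking $I=\{1,\dots,m\}$ and using (12), we obtain (iii). ∎

## 5. Proofs of the main results

**Proof of Theorem 3.1.** We carry out the construction for every pair $(m,r)$ allowed in Lemma 4.1, since the pair $(4,2)$ is needed later.

*Subdivision.* Take the moves $(z_{k-1},z_k,d_k)$ of Lemma 4.5 in order. For a given $k$, let $\Delta=z_k-z_{k-1}$ and $z(t)=z_{k-1}+t\Delta$. For an integer $n\ge2$ to be chosen, replace the $k$-th move by the moves

$$\left(z\Big(\frac{l-1}n+\frac1{n^2}\Big),\ z\Big(\frac ln\Big),\ \Big(\frac1n-\frac1{n^2}\Big)d_k\right),\qquad l=1,\dots,n-1,$$

of the same type $i$. The omitted pieces of the segment have total length at most $2\|\Delta\|/n$. If the original move is free, then

$$a_i(z(l/n))\ge\big(a_i(z_{k-1})+a_i(z_k)\big)\frac{\min\{l,n-l\}}n>0.$$

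Hence, in all cases, the errors $\mathrm{err}(\mu)$ of the new moves add up to $O((\log n)/n)$.

Let $\mu$ be the $l$-th new move. If $\mu'$ is a later move on the same segment and $\zeta\in\Omega(\mu')$, then

$$\langle d_k,\zeta-z(l/n)\rangle=\langle\Delta,\zeta-z(l/n)\rangle\ge\|\Delta\|^2/n^2,$$

so $\ell_\mu(\zeta)>0$. Moreover, by Lemma 4.5(ii), $\ell_\mu\ge\ell_\mu(z_k)>0$ on the closed convex hull of $\{z_j:j\ge k\}$. This hull contains $z_*$ and all later segments.

The sets $\Omega$ of the new moves lie within $\|\Delta\|/n$ of the current segment. We can therefore choose $n$ so large that the functions $\ell$ of all moves from earlier segments are positive on them. We also require that the omitted lengths and the errors add up to at most $2^{-k}$.

List all the resulting moves in order as $\mu_1,\mu_2,\dots$, where $\mu_l$ leads from $\zeta_l$ to $\zeta'_l$. Then

$$\ell_{\mu_j}(z_*)>0,\qquad\ell_{\mu_j}>0\text{ on }\Omega(\mu_l)\quad(j<l),\tag{13}$$

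$$\sum_l\big(\mathrm{err}(\mu_l)+\|\zeta_{l+1}-\zeta'_l\|\big)<\infty.\tag{14}$$

The first new move on the $k$-th segment starts within $2^{-k}$ of $z_{k-1}$. So, by Lemma 4.5(iii),

$$\varepsilon:=\tfrac15\Big(\limsup_l\langle u,\zeta_l\rangle-\liminf_l\langle u,\zeta_l\rangle\Big)>0.$$

*The sets.* By Lemma 4.6, there is $\eta_0>0$ such that any collection of $\eta_0$-small cuts of the base family changes each projection of each point $J\zeta_l$ by at most $\varepsilon$.

Suppose that the first $l-1$ cuts and the number $\eta_{l-1}$ have been chosen. By (13) and Lemma 4.7, there are an $\eta_{l-1}$-small cut $(\mu_l,\theta_l)$ and an integer $N_l\ge1$ such that, after the first $l$ cuts,

$$\|Q_{W(\mu_l)}^{N_l}J\zeta_l-J\zeta'_l\|\le\mathrm{err}(\mu_l)+2^{-l}.$$

By Lemma 4.6, choose $\eta_l\in(0,\eta_{l-1}]$ so that any further $\eta_l$-small cuts change the left-hand side by at most $2^{-l}$.

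Let $C_1,\dots,C_m$ be the sets obtained by making all the cuts. They are closed and convex. They all contain $Jz_*=(z_*,0,0,0,0)$, since $\psi_{\mu_j}(Jz_*)=\ell_{\mu_j}(z_*)>0$. For this final family,

$$\|Q_{W(\mu_l)}^{N_l}J\zeta_l-J\zeta_{l+1}\|\le\rho_l:=\mathrm{err}(\mu_l)+2^{1-l}+\|\zeta_{l+1}-\zeta'_l\|.\tag{15}$$

*The run.* By (14), there is $l_0$ with $\sum_{l\ge l_0}\rho_l\le\varepsilon$. Start at $x_0=J\zeta_{l_0}$. Define $f$ by performing the loop $W(\mu_l)$ exactly $N_l$ times, for $l=l_0,l_0+1,\dots$ in turn. All letters occur, because every descent contains wall moves of both types.

Let $x_{n_l}$ be the iterate reached just before the loops of $\mu_l$ begin. Nonexpansivity and (15) give $\|x_{n_l}-J\zeta_l\|\le\varepsilon$. The projections onto the base sets preserve the $Y$-component. By the choice of $\eta_0$, it follows that for every letter $c$,

$$|\langle u,x_{n_l}\rangle-\langle u,\zeta_l\rangle|\le\varepsilon,\qquad|\langle u,P_{C_c}x_{n_l}\rangle-\langle u,\zeta_l\rangle|\le2\varepsilon.$$

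The sequence $\{\langle u,\zeta_l\rangle\}$ oscillates by $5\varepsilon$. Hence neither $\{x_n\}$ nor $\{P_{C_c}x_n\}$ converges weakly.

Finally, intersect the sets with a closed ball which is centered at $Jz_*$ and contains $x_0$. All the iterates, reflections and projections considered above stay in this ball, so they do not change. The separable space $\mathcal H_0$ embeds isometrically in $\mathcal H$, and this proves (ii).

For $m=2$, assertion (i) follows from Lemma 4.1, since any $2r-2$ consecutive terms of $f$ include a whole block. ∎

**Proof of Theorem 3.2.** We use the notation of Lemma 4.8 and first show that every weak cluster point of $\{p_n\}$ belongs to $C$. If $f$ is quasi-periodic, which includes the case $m=1$, this follows from $p_n\in C_{f(n)}$ and $p_{n+1}-p_n\to0$.

Let $m\in\{2,3\}$. Call a maximal interval on which $f$ is constant a *stretch*. If $k\le n$ lie in the same stretch, then (10) with $c=p_k$ gives

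$$\|p_n-p_k\|^2\le\|u_k\|^2-\|u_n\|^2.$$

Together with $p_{n+1}-p_n\to0$, this shows that the diameter of $\{p_n\}$ over three consecutive stretches tends to zero.

Suppose that $p_{n_k}\rightharpoonup p\notin C$. After passing to a subsequence and relabeling the sets, we may assume that the stretch containing $n_k$ carries the letter $1$ and the next stretch carries the letter $2$. Then $p\in C_1\cap C_2$, so $m=3$.

Let $l_k>n_k$ be the first index after $n_k$ with $f(l_k)=3$. The two stretches preceding $l_k$ carry the letters $1$ and $2$, in some order. Thus, along a further subsequence, $p_{l_k-1}\rightharpoonup p'\in C$. Put

$$\Phi_k(c):=\|p_{l_k-1}-c\|^2-\|p_{n_k}-c\|^2.$$

Since $p\in C_1\cap C_2$ and $\|u_n\|$ converges, (10) gives $\limsup_k\Phi_k(p)\le0$. By Lemma 4.8(ii), $\Phi_k(p')\to0$. However,

$$\Phi_k(p)-\Phi_k(p')=2\langle p_{l_k-1}-p_{n_k},p'-p\rangle\to2\|p'-p\|^2>0,$$

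which is a contradiction.

Lemma 1.3 now yields $p_n\rightharpoonup p_*\in C$. By Lemma 4.8(iii), $u_n\rightharpoonup u_*$, where $u_*\perp C_i-C_i$ for all $i$. Hence $x_n\rightharpoonup x_*:=p_*+u_*$, and $P_{C_i}x_*=p_*$ by (1). ∎

**Proof of Theorem 3.3.** Both convergence assertions follow from Theorem 3.2. In (i), we first discard an initial part of the sequence, together with the sets which are used only finitely often.

Let $r\ge3$ and $m\ge2$. In the example of Theorem 3.1, put $C_c=C_2$ for $2<c\le m$, and replace the successive occurrences of $2$ in $f$ cyclically by $2,\dots,m$. The iterates do not change, and the new control is quasi-periodic. So weak convergence fails in both (i) and (ii).

For $(m,r)=(4,2)$, a divergent run was constructed in the proof of Theorem 3.1. Repeating the set $C_2$ in the same manner covers $r=2$ and all $m>4$. ∎

**Remark 2.** The construction has two by-products. First, the divergent subsequence $\{x_{n_l}\}$ comes from an unrestricted product of the three averaged operators $Q_{W_0},Q_{W_1},Q_{W_2}$. So the Dye–Reich theorem on two strongly nonexpansive operators, recalled in [3, Theorem 2.3], does not extend to three operators.

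Second, for $(m,r)=(4,2)$ we have $x_0\in C_1^0$, and hence $\|P_{C_1}x_0-x_0\|\le\varepsilon$. The run started at $P_{C_1}x_0$ therefore still diverges weakly, and by [7, Corollary 3.1] it is a product of projections. In contrast, Theorem 3.1 has no counterpart for projections onto intersecting sets, where either a quasi-periodic control or $m=2$ already guarantees weak convergence.
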